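# Beyond Metric Dimension: The Sample Complexity of Pareto Active Learning With Rough Gaussian Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many noisy evaluations are needed to identify an $\epsilon$-accurate Pareto set of an $m$-output Gaussian process (GP) $f$ with Hölder exponent $\alpha<1$. In dimension $D$, the known guarantee for adaptive discretization is about $\epsilon^{-2-D/\alpha}$, which a uniform grid also achieves. For a class of priors on doubling metric spaces, we prove that the true cost is $\epsilon^{-2+o(1)}N_\epsilon(f)$, where $N_\epsilon(f)$ is the size of the smallest correct answer. The lower bound holds for every algorithm, on all but a vanishing fraction of sample paths. For Matérn priors on a torus or an interval, we show that the Pareto set is a fractal of deterministic dimension $\alpha\theta$, with $0<\theta<\min\{m-1,D/\alpha\}$. The optimal sample complexity is $\epsilon^{-2-\theta+o(1)}$, whereas fixed designs need $\epsilon^{-2-D/\alpha+o(1)}$. The optimal exponent decreases strictly with the correlation $\rho$ between the objectives. For two objectives with the exponential kernel on an interval, it equals $4-2\pi/(\pi+\arccos\rho)$, which is $8/3$ under independence.

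## 1 Introduction

A design is rarely judged by one number. An electrode trades capacity against lifetime, a controller trades speed against stability, and each trial of either is expensive and noisy. Pareto active learning (PAL) asks for a set of designs that represents every optimal trade-off to accuracy $\epsilon$, using few trials (Zuluaga et al., 2016).

Nika et al. (2025) took this problem from finite sets to compact metric spaces and allowed dependent objectives. Their algorithm, Adaptive $\epsilon$-PAL, uses $\tilde O(\epsilon^{-2-\bar D/\alpha})$ evaluations for any $\bar D$ above the metric dimension. However, this is also the cost of evaluating each point of a grid of mesh $\epsilon^{1/\alpha}$ about $\epsilon^{-2}$ times. Three questions therefore remain. What is the optimal cost? Does adaptive discretization beat a grid? Does dependence between the objectives change the rate?

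**Main contribution.** We answer these questions for rough priors, that is, for $\alpha<1$. Theorem 1 shows that adaptive discretization pays about $\epsilon^{-2}$ evaluations per design in the smallest correct answer, and that no algorithm pays less on a typical path. Theorem 2 identifies the resulting exponent for Matérn priors, separates it from that of all fixed designs, and shows that it varies with the correlation. Proposition 1 computes it for the exponential kernel. The main difficulties are the following.

- A Bayesian algorithm may fail on any particular function, so the usual instance-dependent lower bounds do not apply. We count many nearly disjoint ways of failing under the posterior.
- Many nearly optimal regions could be represented by the same design. We show that this redundancy is subpolynomial.
- Pareto optimality couples all scales and all parts of the domain, and the prior is generally not Markov. We construct Pareto optimal designs from independent blocks of scales.

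**Organization.** Section 2 discusses earlier work, and Section 3 formulates the problem. Section 4 gives the algorithm. Sections 5 and 6 treat its sample and computational complexity, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Work

### 2.1 Multi-objective optimization

Auer et al. (2016) and Crépon et al. (2024) give instance-dependent bounds for finitely many arms. Their lower bounds concern algorithms that are correct on every instance. Zuluaga et al. (2016) and Korkmaz et al. (2024) give upper bounds for GP models on finite sets in terms of the maximum information gain $\gamma_T$. Nika et al. (2025) prove such a bound on compact spaces. With the usual Matérn rate $\gamma_T\approx T^{D/(2\alpha+D)}$, it again has exponent $2+D/\alpha$.

| Work | Design space | Upper bound | Lower bound |
|---|---|---|---|
| Auer et al. (2016) | Finite | Gap-dependent | Gap-dependent |
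| Zuluaga et al. (2016) | Finite | Information-type | None |
| Nika et al. (2025) | Compact | Information- and dimension-type | None |
| This paper | Doubling | $\epsilon^{-2+o(1)}N_\epsilon(f)$ | Matching, path by path |

### 2.2 Adaptive discretization

The cost of tree-based search is governed by the number of nearly optimal cells (Bubeck et al., 2011; Shekhar and Javidi, 2018). For one Brownian objective, Grill et al. (2018) show that there are few such cells, and Wang et al. (2022) obtain nearly tight bounds with noise. Our algorithm is a level-by-level simplification of Adaptive $\epsilon$-PAL. The contribution is its analysis and the lower bound.

### 2.3 Persistence and cone points

Molchan (1999) computes persistence exponents by combining a Cameron–Martin shift with the location of the maximum. Our counting arguments extend that idea to Pareto sets and posterior laws. We also borrow finite-range decompositions (Bauerschmidt, 2013), the insertion of patterns (Kesten, 1963), and the second moment method for random fractals (Mörters and Peres, 2010).

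Evans (1985) proved that the cone points of planar Brownian motion with angle $\varphi\in[\pi,2\pi)$ have dimension $2-2\pi/\varphi$. The value of $\theta$ for two objectives in Proposition 1 is his number at $\varphi=\pi+\arccos\rho$. To our knowledge, its connection with sample complexity is new.

## 3 Background and formulation

Fix $m\ge2$, $\alpha\in(0,1)$ and a compact metric space $(\mathcal X,d)$ of diameter at most one. Balls $B(x,r)$ are closed. We write $\preceq$ for the componentwise order and $\mathbf 1=(1,\dots,1)$. Put
$$r_k=2^{-k},\qquad \epsilon_k=r_k^\alpha .$$
Given $\epsilon$, let $n$ be the integer with $\epsilon_{n+1}<\epsilon\le\epsilon_n$. We always assume that $n$ is large. Unless indicated otherwise, positive constants $c,C$ depend only on the space, the prior and the noise level.

### 3.1 Multi-objective optimization

Let $f:\mathcal X\to\mathbb R^m$ be continuous, and let $\mathcal O$ be its set of Pareto optimal designs for maximization. The gap of a design is
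$$\Delta(x)=\max_{y\in\mathcal X}\min_{j}\big(f^j(y)-f^j(x)\big).$$

**Definition 1.** A design $z$ *$\epsilon$-dominates* $x$ if $f(x)\preceq f(z)+\epsilon\mathbf 1$. A set $P$ is an *$\epsilon$-cover* if every design is $\epsilon$-dominated by a member of $P$. It is an *$\epsilon$-accurate Pareto set* if, in addition, $\Delta(z)<2\epsilon$ for all $z\in P$. The least size of such a set is $N_\epsilon(f)$.

By compactness, every design is weakly dominated by a member of $\mathcal O$. Hence this is Definition 5 of Nika et al. (2025) with equal accuracies, and $N_\epsilon$ is also the least size of an $\epsilon$-cover. In particular, $N_\epsilon$ is non-increasing in $\epsilon$.

### 3.2 Prior knowledge on $f$

The function $f$ is a continuous centered GP with reproducing kernel Hilbert space $\mathcal H$. An evaluation at $x_t$ returns $f(x_t)$ plus independent $\mathcal N(0,\sigma^2I_m)$ noise, with $\sigma>0$.

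An algorithm may know the prior and may randomize. It stops after finitely many evaluations, $T$, and returns a nonempty compact set $\hat P$ that depends measurably on its data. It *succeeds* if $\hat P$ is $\epsilon$-accurate. Probabilities include the draw of $f$.

Let $T^*(\epsilon,\delta)$ be the least deterministic budget with which some algorithm succeeds with probability $1-\delta$. Define $T^*_{\rm fixed}(\epsilon,\delta)$ likewise for algorithms that choose all evaluation points in advance.

**Definition 2.** Let $\mathcal X$ be $[0,1]^D$ or the torus $\mathbb T^D$, with the sup-distance. A *Matérn prior* is $f=Ag$, where $A$ is invertible and $g^1,\dots,g^m$ are independent stationary GPs with spectral densities $(\varkappa_j^2+\|\omega\|^2)^{-\alpha-D/2}$, $\varkappa_j>0$. On the torus, the kernels are periodized. We write $\Gamma$ for the correlation matrix associated with $AA^{\mathsf T}$.

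When the $\varkappa_j$ are equal, $\Gamma$ is the correlation matrix of $f(x)$.

## 4 Levelwise $\epsilon$-PAL algorithm

**Intuition.** At each level, we average observations until the noise matches the variation of $f$ within a cell. We then refine only the cells that may contain a Pareto optimal design.

Let $\mathcal X_k$ be a set of *nodes* at mutual distances at least $r_k$ whose $r_k$-balls cover $\mathcal X$. On cubes and tori we use the dyadic grid. Put $w_k=n\epsilon_k$ and $\mathcal A_0=\mathcal X_0$. Level $k=0,1,\dots$ has four phases.

1. **Modeling.** Evaluate each $x\in\mathcal A_k$ exactly $\lceil\sigma^2\epsilon_k^{-2}\rceil$ times, and let $\hat f_k(x)$ be the average.
2. **Discarding.** Let $\mathcal S_k$ consist of the $x\in\mathcal A_k$ with
$$\hat\Delta_k(x):=\max_{y\in\mathcal A_k}\min_j\big(\hat f^j_k(y)-\hat f^j_k(x)\big)\le3w_k .$$
3. **Termination.** If $6w_k\le\epsilon$, return $\hat P=\mathcal S_k$.
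4. **Refining.** Otherwise, set $\mathcal A_{k+1}=\{x\in\mathcal X_{k+1}:d(x,\mathcal S_k)\le2r_k\}$.

The algorithm needs $\alpha$ and $\sigma$, but not the kernel or the correlations.

## 5 Sample complexity bounds

Define the normalized oscillation
$$\operatorname{osc}_k(u,x)=\epsilon_k^{-1}\sup_{y\in B(x,r_k)}\|u(y)-u(x)\|_\infty .$$

**Assumption 1.** For all $x\in\mathcal X$ and $r\in(0,1]$:

1. The ball $B(x,r)$ can be covered by $C$ balls of radius $r/2$, and it contains a point at distance at least $c_0r$ from $x$, where $c_0>0$ is fixed.
2. Every $u\in\mathcal H$ satisfies $\sum_{k\ge0}\operatorname{osc}_k(u,x)^2\le C\|u\|_{\mathcal H}^2$.
3. There is $\phi_{x,r}:\mathcal X\to[0,1]$, equal to one on $B(x,r)$ and zero outside $B(x,2r)$, with $\|\phi_{x,r}\mathbf 1\|_{\mathcal H}\le Cr^{-\alpha}$.

With a supremum in place of the sum, part 2 is the Hölder condition of Nika et al. (2025). Part 3 says that the prior is no smoother than $\alpha$. All priors of Definition 2 satisfy the assumption, and every space satisfying part 1 carries a prior that does (Appendix A).

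**Theorem 1.** *Under Assumption 1, the following hold for every $\eta>0$ as $\epsilon\to0$.*

*(a) With probability tending to one, Levelwise $\epsilon$-PAL succeeds and $T\le\epsilon^{-2-\eta}N_\epsilon(f)$.*

*(b) Uniformly over all algorithms,*
$$\mathbb P\big(\text{success and }T\le\epsilon^{-2+\eta}N_\epsilon(f)\big)\to0 .$$

**Theorem 2.** *Let $f$ have a Matérn prior on $\mathbb T^D$, for any $D\ge1$, or on $[0,1]$. There is a number $\theta=\theta(D,\alpha,\Gamma)$ with the following properties.*

*(a) Almost surely, $N_\epsilon(f)=\epsilon^{-\theta+o(1)}$ and $\mathcal O$ has Hausdorff dimension $\alpha\theta$.*

*(b) For every fixed $\delta\in(0,1)$,*
$$T^*(\epsilon,\delta)=\epsilon^{-2-\theta+o(1)},\qquad T^*_{\rm fixed}(\epsilon,\delta)=\epsilon^{-2-D/\alpha+o(1)} .$$

*(c) We have $0<\theta<\min\{m-1,D/\alpha\}$. If all off-diagonal entries of $\Gamma$ equal $\rho$, then $\theta$ is strictly decreasing in $\rho\in(-1/(m-1),1)$.*

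*Sketch of the proofs.* A small bump turns a nearly optimal cell into one that every $\epsilon$-cover must visit. Summing over cells shows that there are about $N_\epsilon$ nearly optimal cells. If an algorithm rarely evaluates such a cell, a bump that is cheap under the posterior makes its answer wrong there and nowhere else. These failures are nearly disjoint, so few cells can be neglected. For Theorem 2, we define $\theta$ through the probability that a given design is nearly undominated, and show that the resulting first moment bound is attained almost surely.

**Remark 1.** Partition the values of the first $m-1$ objectives into cubes of side $\epsilon$, and maximize $f^m$ over each cube. This gives $N_\epsilon(f)=O(\epsilon^{1-m})$, as in Papadimitriou and Yannakakis (2000). Thus the exponent in Theorem 1 is at most $m+1$, whatever the dimension.

For the exponential kernel, the exponent is explicit.

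**Proposition 1.** *Let $D=1$ and $\alpha=1/2$. Let $\lambda_1$ be the first Dirichlet eigenvalue of the spherical Laplacian on $\mathbb S^{m-1}\setminus A^{-1}\mathbb R^m_+$, and let $p>0$ solve $p(p+m-2)=\lambda_1$. Then $\theta=2-2p$. For two objectives with correlation $\rho$,*
$$2+\theta=4-\frac{2\pi}{\pi+\arccos\rho}.$$

As $\rho$ varies, this exponent takes every value in $(2,3)$. The bound of Nika et al. (2025) has exponent $4$ for every $\rho$.

## 6 Computational complexity analysis

There are $O(n)$ levels, and discarding at level $k$ takes $O(m|\mathcal A_k|^2)$ operations. Appendix B shows that $|\mathcal A_k|\le\epsilon^{-o(1)}N_\epsilon(f)$ with probability tending to one. On dyadic grids, the work beyond averaging the observations is therefore at most $\epsilon^{-o(1)}N_\epsilon(f)^2$.

## 7 Conclusion

For rough priors, the cost of PAL is determined by the size of the answer. Adaptive discretization attains this cost, and for the priors of Theorem 2 it improves polynomially on every fixed design. Our results do not determine subpolynomial factors and do not cover $\alpha\ge1$. On cubes of dimension at least two, Theorem 1 applies, but we have not determined whether the boundary changes the exponent of $N_\epsilon$.

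# Appendix

## A Structure of the design space and examples

Part 1 of Assumption 1 gives
$$|\mathcal X_k\cap B(x,tr_k)|\le Ct^C\quad(t\ge1),\qquad|\mathcal X_k|\le C2^{Ck}.\tag{1}$$
It also provides a $C/r_k$-Lipschitz partition of unity $(\varphi_{k,x})_{x\in\mathcal X_k}$ subordinate to the balls $B(x,2r_k)$. The *multiscale prior* is $\sum_k\epsilon_k\sum_x\varphi_{k,x}\xi_{k,x}$, where the $\xi_{k,x}$ are independent standard Gaussian vectors.

**Lemma 1.** *Matérn priors and the multiscale prior satisfy Assumption 1.*

*Proof.* For a Matérn prior, $\mathcal H$ is the Sobolev space $H^{\alpha+D/2}(\mathcal X;\mathbb R^m)$ with an equivalent norm. For both priors, every $u\in\mathcal H$ is a sum $\sum_iu_i$ with
$$\|u_i\|_\infty+r_i\operatorname{Lip}(u_i)\le\epsilon_ia_i,\qquad\sum_ia_i^2\le C\|u\|_{\mathcal H}^2.$$
For the Matérn prior, use the Littlewood–Paley decomposition and Bernstein's inequality, after extending $u$ to $\mathbb R^D$ in the case of the cube. For the multiscale prior, use its levels. Hence $\operatorname{osc}_k(u,x)\le2\sum_i2^{-\min(\alpha,1-\alpha)|i-k|}a_i$, and Young's inequality gives part 2.

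For part 3, a smooth bump dilated to radius $r$ has Sobolev norm at most $Cr^{-\alpha}$. On the torus, take $\phi\equiv1$ if $r\ge1/4$. For the multiscale prior, choose $r/8<r_k\le r/4$ and add the boundedly many $\varphi_{k,x'}$ whose supports meet $B(x,r)$. ∎

## B The proof of Theorem 1

### B.1 Preliminary results

Let $g$ be a Gaussian process with any mean, and let $u$ have Cameron–Martin norm $\|u\|\le a$. The Cameron–Martin formula states that
$$\mathbb P(g\in E+u)=\mathbb E\big[1_E(g)\,e^{-\xi_u-\|u\|^2/2}\big],\tag{2}$$
where $\xi_u\sim\mathcal N(0,\|u\|^2)$ is a function of $g$. Splitting according to whether $\xi_u\le at$ gives
$$\mathbb P(g\in E)\le e^{a^2/2+at}\,\mathbb P(g\in E+u)+e^{-t^2/2}\qquad(t\ge0).\tag{3}$$

**Lemma 2 (Switching).** *Let $(E_i,u_i)_{i\in I}$ be a finite nonempty family with $\|u_i\|\le a$. If no function belongs to more than $M$ of the sets $E_i+u_i$, then*
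$$\sum_i\mathbb P(g\in E_i)\le1+M\exp\big(a^2/2+a\sqrt{2\log|I|}\big).$$

*Proof.* Sum (3) with $t=\sqrt{2\log|I|}$. ∎

### B.2 The "good" event

**Lemma 3.** *For a suitable $C_1\ge1$, the event*
$$\mathcal F_n=\Big\{\sup_x\sum_{k=0}^{2n}\operatorname{osc}_k(f,x)^2\le C_1n\Big\}$$
*has probability at least $1-e^{-n}$. On this event,*
$$\|f(x)-f(y)\|_\infty\le n\epsilon_k\quad\text{whenever }d(x,y)\le4r_k,\ k\le2n.\tag{4}$$

*Proof.* Part 2 of the assumption bounds the standard deviation of $f^j(x)-f^j(y)$ by $Cd(x,y)^\alpha$. Dudley's bound, (1) and Gaussian concentration give $\mathbb E\operatorname{osc}_k(f,x)^2\le C$.

For fixed $x$, the seminorm $(\sum_{k\le2n}\operatorname{osc}_k(\cdot,x)^2)^{1/2}$ is at most $C\|\cdot\|_{\mathcal H}$. By Gaussian concentration, its value at $f$ exceeds $C\sqrt n+t$ with probability at most $e^{-ct^2}$. Take a union bound over $\mathcal X_{2n}$. To pass to all designs, note that $d(x,x')\le r_{2n}$ implies $\operatorname{osc}_k(f,x)\le4\operatorname{osc}_{(k-1)^+}(f,x')$ for $k\le2n$. Finally, (4) follows from $4\sqrt{C_1n}\le n$. ∎

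### B.3 The number of nearly optimal nodes

Let
$$\mathcal G_k=\{x\in\mathcal X_k:\Delta(z)\le\epsilon_k\text{ for some }z\in B(x,r_k)\},\qquad G_k=|\mathcal G_k|.$$
Put $v_{x,k}=3\epsilon_k\phi_{x,r_k}\mathbf 1$, so that $\|v_{x,k}\|_{\mathcal H}\le C$. These bumps have the following property.

> **(★)** If $x\in\mathcal G_k$, then under $g=f+v_{x,k}$ some design is not $\epsilon_k$-dominated by any design outside $B(x,2r_k)$.

Indeed, take $z$ as in the definition of $\mathcal G_k$. For $y\notin B(x,2r_k)$, we have $\min_j(g^j(y)-g^j(z))\le-2\epsilon_k$.

**Lemma 4.** *With probability at least $1-2e^{-\sqrt n}$, the event $\mathcal F_n$ holds and*
$$N_{\epsilon_{n+1}}\le(2n)^mG_n,\qquad\max_{k\le n}G_k\le e^{C\sqrt n}N_{\epsilon_n}.$$

*Proof.* The balls $B(x,r_n)$, $x\in\mathcal G_n$, cover $\mathcal O$. By (4), the image of each lies in $(2n)^m$ cubes of side $\epsilon_{n+1}$. Choosing one design for each occupied cube proves the first inequality.

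For the second, fix $k\le n$ and $N\ge1$. For $x\in\mathcal X_k$, let
$$E_x=\mathcal F_n\cap\{x\in\mathcal G_k,\ N_{\epsilon_k}\le N\}.$$
Suppose that $f\in E_x$ and $g=f+v_{x,k}$. Since $g\succeq f$, an $\epsilon_k$-cover for $f$ still $\epsilon_k$-dominates all designs outside $B(x,2r_k)$ under $g$. By (4), at most $(n+3)^m$ further designs take care of that ball. Thus $N_{\epsilon_k}(g)\le N+(n+3)^m$.

Now fix $g$ and a smallest $\epsilon_k$-cover for it. By (★), this cover meets $B(x,2r_k)$ whenever $g\in E_x+v_{x,k}$. By (1), there are at most $C(N+(n+3)^m)$ such nodes $x$. Lemma 2 gives
$$\mathbb E\big[G_k;\ \mathcal F_n,\ N_{\epsilon_k}\le N\big]\le Ne^{C\sqrt n}.$$
Apply Markov's inequality with an extra factor $e^{2\sqrt n}$. Take a union bound over the $O(n^2)$ pairs $(k,N)$ in which $N\le2|\mathcal X_k|$ is a power of two. This yields $G_k\le e^{C\sqrt n}N_{\epsilon_k}$ for all $k\le n$, the case $N_{\epsilon_k}>|\mathcal X_k|$ being trivial. Monotonicity of $N_\epsilon$ finishes the proof. ∎

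### B.4 Derivation of the upper bound

Let $j_0=O(\log n)$ be the least integer with $2^{\alpha j_0}\ge6n$. The last level is at most $n+1+j_0\le2n$. By (1) and Gaussian tails, with probability tending to one all averages satisfy $\|\hat f_k(x)-f(x)\|_\infty\le w_k$. We work on this event and on that of Lemma 4.

We claim that every $x\in\mathcal X_k$ within $r_k$ of some $z\in\mathcal O$ belongs to $\mathcal S_k$. By induction and the refining rule, $x\in\mathcal A_k$. By (4),
$$\hat\Delta_k(x)\le\Delta(x)+2w_k\le\Delta(z)+3w_k=3w_k,$$
which proves the claim.

For $x\in\mathcal S_k$, the maximum defining $\Delta(x)$ is attained in $\mathcal O$, hence within $r_k$ of an active node. Therefore $\Delta(x)\le\hat\Delta_k(x)+3w_k\le6w_k$. Together with the claim and (4), this shows that the output is $\epsilon$-accurate.

For $k\ge j_0$, we have $6w_k\le\epsilon_{k-j_0}$. So each member of $\mathcal S_k$ is within $r_{k-j_0}$ of $\mathcal G_{k-j_0}$, and (1) gives
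$$|\mathcal A_{k+1}|\le C|\mathcal S_k|\le n^CG_{k-j_0}.$$
Levels up to $j_0$ have at most $n^C$ nodes. Each active node receives at most $Cn^2\epsilon^{-2}$ evaluations. Lemma 4 now gives $T\le e^{C\sqrt n}\epsilon^{-2}N_\epsilon$, which proves part (a).

### B.5 Derivation of the lower bound

Fix $\eta\in(0,1)$, and put $J=\lfloor\eta n\rfloor$ and $k_0=n-J$. Call $x\in\mathcal X_n$ *neglected* if $B(x,2r_{k_0})$ receives at most $\epsilon_{k_0}^{-2}$ evaluations. Let $U$ be the number of neglected nodes in $\mathcal G_n$. Below, $C$ does not depend on $\eta$.

**Lemma 5.** *Uniformly over algorithms,*
$$\mathbb P(\text{success},\ T\le\epsilon_{k_0}^{-2})\to0,\qquad\mathbb P(\text{success},\ U>2^{C\eta n})\to0 .$$

*Proof.* Condition on the complete record $\mathcal D$ of the run. This fixes $\hat P$ and the neglected nodes. The sampling and stopping rules depend on $f$ only through the observations. Hence the posterior is Gaussian, with Cameron–Martin norm
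$$\|u\|_{\mathcal D}^2=\|u\|_{\mathcal H}^2+\sigma^{-2}\sum_{t\le T}\|u(x_t)\|_2^2 .$$

Let $\lambda=\sqrt{4C_1/\eta}$. On $\mathcal F_n$, every design $z$ satisfies $\operatorname{osc}_k(f,z)\le\lambda$ for at least $J/2$ values of $k\in(k_0,n]$. For each $z$ and each $k$ in this interval, fix $y$ with $c_0r_k\le d(z,y)\le r_k$, and set
$$u_{z,k}=(\lambda+2)\epsilon_k\,\phi_{y,c_0r_k/4}\mathbf 1 .$$
This function is supported in the annulus $c_0r_k/2\le d(z,\cdot)\le2r_k$. If $\operatorname{osc}_k(f,z)\le\lambda$, then $g=f+u_{z,k}$ satisfies
$$g(y)\succeq g(z)+2\epsilon\mathbf 1.\tag{5}$$

*First assertion.* Suppose that $T\le\epsilon_{k_0}^{-2}$, and fix $z\in\hat P$. Then $\|u_{z,k}\|_{\mathcal D}\le C\lambda$. Let $E_k=\{\Delta(z)<2\epsilon,\ \operatorname{osc}_k(f,z)\le\lambda\}$.

For $g\in E_k+u_{z,k}$, the set of all $y$ satisfying (5) is nonempty and lies in the $k$th annulus. A point lies in at most $C$ of these annuli. Lemma 2 therefore gives
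$$\tfrac J2\,\mathbb P(\text{success},\mathcal F_n\mid\mathcal D)\le1+Ce^{C\lambda^2+C\lambda\sqrt{\log J}}=o(J).$$

*Second assertion.* Call $y$ a *witness* for a function $g$ if either no member of $\hat P$ $\epsilon$-dominates $y$ under $g$, or (5) holds for some $z\in\hat P$. Success means that $f$ has no witness. If $f$ has none and $u\succeq0$, then every witness for $f+u$ lies in $\{u\ne0\}$. This is because the values elsewhere are unchanged, while the values on $\hat P$ can only increase.

For each neglected $x$, define events and shifts as follows.

- If $\hat P$ misses $B(x,2r_n)$, use the event $\{\text{success},\ x\in\mathcal G_n\}$ and the shift $v_{x,n}$.
- Otherwise, fix $z\in\hat P\cap B(x,2r_n)$. For each $k\in(k_0,n]$, use the event $\{\text{success},\ \operatorname{osc}_k(f,z)\le\lambda\}$ and the shift $u_{z,k}$.

Each shift is nonnegative and supported in $B(x,2r_{k_0})$. Since $x$ is neglected, its posterior norm is at most $C\lambda$. By (★) or (5), each shifted function has a witness, and all its witnesses lie in that ball. By (1), a function belongs to at most $CJ2^{CJ}$ shifted events.

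On success and $\mathcal F_n$, at least $U$ of the original events occur. Lemma 2 gives
$$\mathbb E[U;\ \text{success},\mathcal F_n\mid\mathcal D]\le1+CJ2^{CJ}e^{C\lambda^2+C\lambda\sqrt n}.$$
Markov's inequality and Lemma 3 complete the proof. ∎

### B.6 The final step of the proof of Theorem 1

Each evaluation lies in at most $C2^{CJ}$ of the balls $B(x,2r_{k_0})$, $x\in\mathcal X_n$. By Lemma 5, outside an event of vanishing probability, success implies
$$T\ge\epsilon_{k_0}^{-2}\max\Big\{1,\frac{G_n-2^{C\eta n}}{C2^{CJ}}\Big\}\ge2^{-C'\eta n}\epsilon^{-2}G_n .$$
Lemma 4 gives $G_n\ge(2n)^{-m}N_\epsilon$. Since $\eta$ is arbitrary, part (b) follows. ∎

## C The proof of Theorem 2

We write $|\cdot|$ for the sup-norm of designs and $\|\cdot\|$ for Euclidean and induced operator norms. When $\mathcal X=[0,1]$, the fields are defined on all of $\mathbb R$.

### C.1 Preliminary results

**Lemma 6.** *There is a centered stationary $C^1$ Gaussian field $W:\mathbb R^D\to\mathbb R^m$, whose law depends only on $D,\alpha,m$, with the following properties. Its coordinates are i.i.d., its covariance vanishes for $|y|\ge1$, and its Cameron–Martin space contains all smooth compactly supported functions. For some $i_0\ge4$, the field $g$ of Definition 2 can be realized as*
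$$g=R+\sum_{i\ge i_0}\epsilon_iW_i(2^i\cdot),\tag{6}$$
*where $R$ is a stationary $C^1$ Gaussian field, the $W_i$ are copies of $W$, and all terms are independent. On the torus, the covariance of $W_i$ is periodized with period $2^i$.*

*Proof.* We treat one coordinate. Put $s=\alpha+D/2$. Let $\Psi\ne0$ be real, smooth, radial and supported in $\|y\|\le1/2$. Let $\Phi$ be a positive multiple of $\hat\Psi^2*(1+\|\cdot\|^2)^{-s-1}$.

This function is radial and comparable to $(1+\|\omega\|)^{-2s-2}$, and its Fourier transform is supported in the unit ball. Normalize it so that $H(u)=\int_0^ut^{2s-1}\Phi(t)\,dt$ tends to one as $u\to\infty$.

Give $W$ the spectral density $\int_{1/2}^1t^{2s-1}\Phi(t\omega)\,dt$. Its covariance has the required support. The density is comparable to $(1+\|\omega\|)^{-2s-2}$, which gives the $C^1$ paths and the Cameron–Martin property.

With $r=r_{i_0}$, the series in (6) has spectral density $\|\omega\|^{-2s}H(r\|\omega\|)$. Since $H(u)\le Cu^{2s}$ and $1-H(u)\asymp(1+u)^{-2}$, the function $u^2(H(u)^{-1/s}-1)$ is bounded below by some $c>0$. Therefore
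$$\|\omega\|^{-2s}H(r\|\omega\|)\le(\|\omega\|^2+c/r^2)^{-s}\le(\|\omega\|^2+\varkappa_j^2)^{-s}$$
for large $i_0$. The difference between the outer terms is nonnegative and $O((1+\|\omega\|)^{-2s-2})$. It is thus the spectral density of a $C^1$ field $R$. For the torus, periodize every covariance. ∎

Periodization does not change the law of $W_i$ on cubes of side at most $2^i-1$. By Parseval's identity, the Cameron–Martin norm of a fixed smooth bump is bounded uniformly in the period. We write $g_{<k}$ for $R$ plus the terms of (6) with $i<k$, and $f_{<k}=Ag_{<k}$.

Let $A_j$ be the rows of $A$, and define
$$K=A^{-1}\mathbb R^m_+,\qquad\psi(v)=\min_j\langle A_j,v\rangle/\|A_j\| .$$
Let $e$ solve $\langle A_j,e\rangle=\|A_j\|$ for all $j$. Then $\psi$ is $1$-Lipschitz and positively homogeneous, and
$$\psi(v+te)=\psi(v)+t,\qquad\max\{\psi(v),0\}=\operatorname{dist}(v,K^c).$$

Using non-periodic copies of $W$, put $Z=\sum_{i\ge0}\epsilon_iW_i(2^i\cdot)$. Define
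$$E_n=\big\{\psi(Z(y)-Z(0))\le n(\epsilon_n+|y|)\text{ for all }|y|\le1\big\},\qquad p_n=\mathbb P(E_n),$$
and
$$\kappa=\liminf_{n\to\infty}\frac{-\log_2p_n}{n},\qquad\theta=\frac{D-\kappa}{\alpha}.\tag{7}$$
The law of $Z$ is invariant under orthogonal maps of $\mathbb R^m$, so $\theta$ depends only on $D,\alpha,\Gamma$.

### C.2 The first moment bound

**Lemma 7.** *For large $n$, we have $p_n\ge c2^{-Dn}$, so that $0\le\kappa\le D$. Moreover, $\mathbb EG_n\le2^{(D-\kappa)n+o(n)}$.*

*Proof.* Let $i_0\le k\le n$ and $x\in\mathcal X_n$. On the interval, assume that $x$ is at distance at least $r_k$ from the endpoints. If $x\in\mathcal G_n$, then for all $y\in\mathcal X$,
$$\psi(g(y)-g(x))\le C\epsilon_n(1+\operatorname{osc}_n(f,x)).$$

On $[-1,1]^D$, the field $\epsilon_k^{-1}(g-g_{<k})(x+r_k\cdot)$ has the law of $Z$. The Lipschitz constant of $\epsilon_k^{-1}g_{<k}(x+r_k\cdot)$ there has Gaussian tails uniformly in $k$, because layer $i$ enters with the summable weight $2^{-(1-\alpha)(k-i)}$. The variable $\operatorname{osc}_n(f,x)$ also has uniform Gaussian tails. Hence
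$$\mathbb P(x\in\mathcal G_n)\le p_{n-k}+Ce^{-c(n-k)^2}.$$

On the torus, sum over $x$ with $k=i_0$ and use $G_n\ge1$. This proves the lower bound on $p_n$. By (7), uniformly in $k$,
$$\mathbb P(x\in\mathcal G_n)\le2^{-\kappa(n-k)+o(n)},\tag{8}$$
which proves the bound on $\mathbb EG_n$ for the torus.

On the interval, at most $2^{n-k+1}$ nodes have distance in $[r_k,r_{k-1})$ from the endpoints. Summing (8) gives, for $i_0\le J\le n$,
$$\mathbb E\,\big|\{x\in\mathcal G_n:d(x,\{0,1\})<r_J\}\big|\le2^{(1-\kappa)(n-J)+o(n)}.\tag{9}$$
Taking $J=i_0$ finishes the proof. ∎

### C.3 Regular scales

Let $\gamma=\min\{\alpha,1-\alpha\}/3$ and
$$\|w\|_*=\sup_y\frac{\|w(y)\|+\|\nabla w(y)\|}{(1+|y|)^\gamma}.$$
Then $\|w(y)-w(0)\|\le3\|w\|_*\min\{|y|,|y|^\gamma\}$. If $\|w_i\|_*\le\lambda2^{\gamma|i-k|}$ for all $i$, summing geometric series gives
$$\begin{aligned}\sum_{i<k}\epsilon_i\|w_i(2^iy)-w_i(0)\|&\le C\lambda\epsilon_k\,2^k|y|,\\ \sum_{i\ge k}\epsilon_i\|w_i(2^iy)-w_i(0)\|&\le C\lambda\epsilon_k\,(2^k|y|)^\gamma.\end{aligned}\tag{10}$$

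Fix a Cameron–Martin function $u$ of $W$. We take $u=0$ except in Lemma 9. Put $a_i=\|W_i\|_*+|\xi_u(W_i)|$. Call a scale $k$ *$\lambda$-regular* if $a_i\le\lambda2^{\gamma|i-k|}$ for all $i\ge0$.

**Lemma 8.** *For every $\eta>0$ there is $\lambda\ge1$ such that, for large $n$, the following has probability at least $p_n/2$: $E_n$ holds, and at most $\eta n$ scales in $[0,n]$ fail to be $\lambda$-regular.*

*Proof.* Suprema of $W$ and $\nabla W$ over unit cubes have Gaussian tails, so $\|W\|_*<\infty$ almost surely. By Fernique's theorem, the i.i.d. variables $a_i$ satisfy $\mathbb Ee^{ca_i^2}<\infty$. The number of irregular scales is at most
$$\lambda^{-2}\sum_{k\le n}\sum_ia_i^22^{-2\gamma|i-k|}\le C\lambda^{-2}\sum_ia_i^22^{-2\gamma(i-n)^+}.$$
By the exponential Markov inequality, the last sum is at most $Cn$ except with probability $4^{-Dn}\le p_n/2$. Take $\lambda$ large. ∎

### C.4 Strict monotonicity

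**Lemma 9.** *Let $A'$ be another invertible matrix, and mark its associated quantities with primes. If $K'\subsetneq K$, then $\kappa'<\kappa$.*

*Proof.* Choose $v\in\operatorname{int}K\setminus K'$, so that $\psi(v)>0>\psi'(v)$. Fix $y_0$ with $|y_0|=3/4$. Take smooth $[0,1]$-valued functions $\chi_1,\chi_2$ supported in $1/2<|y|<1$, with $\chi_2(y_0)=1$ and $\chi_1=1$ on the support of $\chi_2$. Set
$$u=\chi_2v-(\chi_1-\chi_2)e'.$$
Where $\chi_2=0$, $u$ is a nonpositive multiple of $e'$. Where $\chi_2>0$, we have $\psi'(u)=\chi_2\psi'(v)-(1-\chi_2)\le-c$. Constants in this proof may depend on both cones.

Take $\lambda$ from Lemma 8, with this $u$ and $\eta=1/4$. For a set $I$ of integers in $[n/4,3n/4]$, let $E_{n,I}$ be the event that $E_n$ holds and every $k\in I$ is regular. Add $\Lambda u$ to $W_k$ for each $k\in I$, and call the shifted event $\tilde E_{n,I}$.

This changes $Z$ only on the disjoint annuli $r_{k+1}<|y|<r_k$, $k\in I$. On each of them, the original field satisfies $\|Z(y)-Z(0)\|\le C\lambda\epsilon_k$ by (10). For a large constant $\Lambda$, we obtain two facts.

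First, $\tilde E_{n,I}\subseteq E_n'$. The original field satisfies $E'_n$, because $K'\subseteq K$ implies $\psi'\le\max\{\psi,0\}$. Where $\chi_2(2^ky)>0$ for some $k\in I$, the new value of $\psi'(Z(y)-Z(0))$ is at most $(C\lambda-c\Lambda)\epsilon_k<0$. Elsewhere it does not increase.

Second, the events $\tilde E_{n,I}$ are disjoint. If $k\in I$, the new field satisfies
$$\psi(Z(r_ky_0)-Z(0))\ge(\Lambda\psi(v)-C\lambda)\epsilon_k\ge\epsilon_k .$$
For the other $k\in[n/4,3n/4]$, the left side is at most $n(\epsilon_n+r_k)<\epsilon_k$. So the new field determines $I$.

At regular scales, $|\xi_u(W_k)|\le\lambda$. Formula (2) gives $\mathbb P(\tilde E_{n,I})\ge c^{|I|}\mathbb P(E_{n,I})$. Let $N$ be the number of regular scales in $[n/4,3n/4]$. Summing over $I$ and using Lemma 8,
$$p_n'\ge\mathbb E\big[1_{E_n}(1+c)^N\big]\ge(1+c)^{n/5}p_n/2 .$$
The claim follows from (7). ∎

Since $m\ge2$, each cone $A^{-1}\mathbb R^m_+$ strictly contains, and is strictly contained in, another cone of this form. Lemmas 7 and 9 therefore give $0<\kappa<D$.

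### C.5 Locally optimal designs

**Lemma 10.** *Let $0<t<D-\kappa$. For some $c_1>0$, with positive probability the compact set*
$$F=\{x\in[0,1]^D:\psi(Z(y)-Z(x))\le-c_1|y-x|^\alpha\text{ whenever }|y-x|\le1\}$$
*has Hausdorff dimension at least $t$.*

*Proof.* **Step 1: one block of scales.** Choose $\eta\in(0,1/6)$ with
$$\bar\kappa:=\frac{\kappa+2\eta}{1-6\eta}<D-t,$$
and take $\lambda$ from Lemma 8. Take a large $n$ with $p_n\ge2^{-(\kappa+\eta)n}$.

By the pigeonhole principle, there are deterministic $k_1\in[\eta n,3\eta n]$ and $k_2\in[(1-3\eta)n,(1-\eta)n]$ such that, with probability at least $p_n/(2n^2)$, $E_n$ holds and both are regular. Put $\ell=k_2-k_1$ and
$$h(r)=r+\epsilon_\ell(2^\ell r)^\gamma .$$
Let $\mathcal B$ be the set of tuples $(w_0,\dots,w_{\ell-1})$ satisfying

- **(B1)** $\|w_i\|_*\le\lambda2^{\gamma\min(i,\ell-i)}$ for all $i$;
- **(B2)** $\psi\big(\sum_{i<\ell}\epsilon_i(w_i(2^iy)-w_i(0))\big)\le C_2\lambda h(|y|)$ for $r_\ell\le|y|\le1$.

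For a suitable constant $C_2$, the event above implies $(W_{k_1+i})_{i<\ell}\in\mathcal B$. Indeed, regularity gives (B1). For (B2), apply $E_n$ at $r_{k_1}y$ and divide by $\epsilon_{k_1}$. By (10), the layers outside the block contribute at most $C\lambda h(|y|)$. The tolerance in $E_n$ contributes
$$n\epsilon_{n-k_2}\epsilon_\ell+n2^{-(1-\alpha)k_1}|y|\le h(|y|).$$

Let $\chi$ be smooth, with $0\le\chi\le\chi(0)=1$ and $\chi=0$ for $|y|\ge1/2$. Define
$$v_i=\Lambda\big(2^{-\gamma i}+2^{-\gamma(\ell-i)}\big)\chi\,e\qquad(0\le i<\ell),$$
where $\Lambda$ is a large constant multiple of $\lambda$, chosen in Step 2. The tuple $v$ has Cameron–Martin norm at most $C\Lambda$, uniformly in $\ell$. Apply (3) with its parameter equal to a large multiple of $\sqrt n$. For large $n$,
$$q:=\mathbb P\big((W_i)_{i<\ell}\in\mathcal B+v\big)\ge2^{-(\kappa+2\eta)n}\ge2^{-\bar\kappa\ell}.$$

Every increment $v_i(2^iy)-v_i(0)$ is a nonpositive multiple of $e$. If $r_{i+1}\le|y|\le r_i$, then $\chi(2^iy)=0$ and $h(|y|)\le\epsilon_i(2^{-\gamma i}+2^{-\gamma(\ell-i)})$. Thus adding $v$ lowers the left side of (B2) by at least $\Lambda h(|y|)$.

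**Step 2: concatenation.** For $j\ge0$, let $\mathcal B_j(x)$ be the event
$$\big(W_{j\ell+i}(2^{j\ell+i}x+\cdot)\big)_{i<\ell}\in\mathcal B+v .$$
It has probability $q$, and different values of $j$ involve independent layers.

Suppose that $\mathcal B_j(x)$ holds for all $j$. Subtract the shifts $v_i$ from the recentered layers. By (B1), estimate (10) then applies at every multiple of $\ell$.

Given $0<|y-x|\le1$, choose $j$ with $r=2^{j\ell}|y-x|\in[r_\ell,1]$. By (B2) for block $j$ and (10) for the other blocks, the unshifted layers contribute at most $C\lambda\epsilon_{j\ell}h(r)$ to $\psi(Z(y)-Z(x))$. Here $C$ does not depend on $\lambda$, $\Lambda$ or $\ell$. The shift in block $j$ subtracts at least $\Lambda\epsilon_{j\ell}h(r)$, and the other shifts can only subtract more. With $\Lambda=(C+1)\lambda$,
$$\psi(Z(y)-Z(x))\le-\epsilon_{j\ell}h(r)\le-r_\ell|y-x|^\alpha .$$

We now fix $n$, set $c_1=r_\ell$, and let constants depend on these choices. The compact sets
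$$F_N=\{x\in[0,1]^D:\mathcal B_j(x)\text{ holds for all }j<N\}$$
decrease to a subset of $F$.

**Step 3: the second moment.** Let $x\ne x'$ and $\tau_j=2^{j\ell}|x-x'|/4$. If $\tau_j\ge1$, relax (B1) by restricting the supremum for $w_i$ to $|y|\le2^i\tau_j$. The relaxed events at $x$ and $x'$ involve regions at distance at least $2r_{j\ell}$, so they are independent.

The shifts vanish on the omitted regions. A union bound over unit cubes shows that each relaxed event has probability at most
$$q+\sum_{i<\ell}\mathbb P\big(\exists\,|y|>2^i\tau_j:\ \|W(y)\|+\|\nabla W(y)\|>(1+|y|)^\gamma\big)\le q+C/\tau_j .$$
Thus $\mathbb P(\mathcal B_j(x)\cap\mathcal B_j(x'))\le q^2(1+C/(q\tau_j))^2$. The correction factors have a bounded product, since $\tau_j$ grows geometrically.

At most $1+\ell^{-1}\log_2(4/|x-x'|)$ blocks have $\tau_j<1$. For these, bound the probability by $q$. We obtain
$$\mathbb P(x,x'\in F_N)\le Cq^{2N}|x-x'|^{-\bar\kappa}.$$

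The measures $\mu_N=q^{-N}1_{F_N}dx$ have expected mass one. Since $t+\bar\kappa<D$, their squared masses and their energies $\iint|x-x'|^{-t}d\mu_Nd\mu_N$ have bounded expectations. Apply the Paley–Zygmund and Markov inequalities. With positive probability, for infinitely many $N$ the mass lies in $[c,C]$ and the energy is at most $C$. A weak subsequential limit is then a nonzero measure on $\bigcap_NF_N$ with finite $t$-energy. Hence $\dim F\ge t$. ∎

### C.6 Globally optimal designs

**Lemma 11.** *Almost surely, $\dim\mathcal O\ge D-\kappa$.*

*Proof.* Fix $0<t<D-\kappa$, and let $q_0>0$ be the probability in Lemma 10. Let $\mathcal W_k$ be the $\sigma$-field generated by $R$ and the layers $W_i$, $i<k$, of (6).

**Step 1: a cube near the maximum of $f^1$.** Let $x^*$ be a measurably chosen maximizer of $f^1$, and put
$$b_i(x)=\sup_{|y-2^ix|\le2}\big(\|W_i(y)\|+\|\nabla W_i(y)\|\big).$$
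We have $\mathbb E\sup_x\sum_{i_0\le i\le n}b_i(x)\le Cn$. To see this, replace $x$ by a nearest node of $\mathcal X_n$ and the radius $2$ by $3$. Then use independence, exponential moments and a union bound over the nodes. Averaging over $k\le n$ shows that
$$\sum_{i\ge i_0}2^{-\gamma|i-k|}\,\mathbb Eb_i(x^*)\le C\tag{11}$$
for infinitely many $k$. We consider only these $k$.

For a dyadic cube $Q\subseteq\mathcal X$ of side $r_k$, let $L(Q)$ be $r_k/\epsilon_k$ times the Lipschitz constant of $g_{<k}$ on the $r_k$-neighborhood of $Q$. Put
$$Y(Q)=L(Q)+\epsilon_k^{-1}\big(f^1(x^*)-\max_Qf^1_{<k}\big).$$
If $Q$ contains $x^*$, then
$$Y(Q)\le\operatorname{Lip}(R)+C\sum_i2^{-\gamma|i-k|}b_i(x^*),$$
where $\operatorname{Lip}(R)$ is taken on the torus or on $[-1,2]$.

Let $Q_k$ minimize $Y$. By (11), $\mathbb EY(Q_k)\le C$. The term $f^1(x^*)$ does not depend on $Q$, so $Q_k$ is $\mathcal W_k$-measurable. By independence of the remaining layers, $V=\epsilon_k^{-1}\sup_{Q_k}|f^1-f^1_{<k}|$ has bounded mean. Since $L(Q_k)\le Y(Q_k)+V$, the nonnegative variable
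$$\zeta_k=L(Q_k)+\epsilon_k^{-1}\big(f^1(x^*)-\min_{Q_k}f^1\big)$$
is at most $C(Y(Q_k)+V)$. Hence $\mathbb E\zeta_k\le C$. For any $M\ge1$, with probability at least $1-C/(q_0M)$,
$$\mathbb P(\zeta_k>M\mid\mathcal W_k)\le q_0/2.\tag{12}$$

**Step 2: raising locally optimal designs.** Condition on $\mathcal W_k$ and assume (12). Rescale $Q_k$ to $[0,1]^D$. On $[-1,2]^D$, the field $\epsilon_k^{-1}(g-g_{<k})$ is a copy of $Z$. Let $F$ be its set from Lemma 10.

Choose a dyadic $r\le1$ with $Mr^{1-\alpha}<c_1$, and divide $[0,1]^D$ into cubes of side $r/2$. For one of them, $Q'$, the event
$$\{\zeta_k\le M,\ \dim(F\cap Q')\ge t\}$$
has conditional probability at least $(r/2)^Dq_0/2$.

Let $\phi$ be smooth and $[0,1]$-valued, equal to one on $Q'$ and zero at distance at least $r/2$ from it. Add $\Lambda\phi e$ to layer $k$ in these coordinates, where $\Lambda=2M/\|A_1\|$. On the event above, every $x\in F\cap Q'$ becomes Pareto optimal:

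- If $0<|y-x|\le r$, then $\phi(y)\le\phi(x)$. The new field therefore satisfies $\psi(g(y)-g(x))\le\epsilon_k(M|y-x|-c_1|y-x|^\alpha)<0$.
- Every other $y\ne x$ has $\phi(y)=0$. Before the shift, $f^1(y)\le f^1(x)+M\epsilon_k$. The shift raises $f^1(x)$ by $2M\epsilon_k$.

The norm of the shift is bounded uniformly in $k$. Let $\mathcal E$ be the event that $\mathcal O$ contains a compact set of dimension at least $t$. By (3), on (12) we have $\mathbb P(\mathcal E\mid\mathcal W_k)\ge q_1$, where $q_1>0$ does not depend on $k$.

By Lévy's zero–one law, $\mathbb P(\mathcal E\mid\mathcal W_k)\to1_{\mathcal E}$ almost surely. Therefore $\mathbb P(\mathcal E)\ge1-C/(q_0M)$. Let $M\to\infty$, and then let $t\uparrow D-\kappa$. ∎

### C.7 The final step of the proof of Theorem 2

**Part (a).** Lemma 7, Markov's inequality and the Borel–Cantelli lemma give $G_n\le2^{(D-\kappa)n+o(n)}$ almost surely. Since $G_n$ balls of radius $r_n$ cover $\mathcal O$, we have $\dim\mathcal O\le\liminf n^{-1}\log_2G_n$. With Lemma 11, almost surely
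$$\dim\mathcal O=D-\kappa,\qquad G_n=2^{(D-\kappa)n+o(n)}.\tag{13}$$
The failure probabilities in Lemma 4 are summable, and $N_{\epsilon_n}\le N_\epsilon\le N_{\epsilon_{n+1}}$. Hence $N_\epsilon=\epsilon^{-\theta+o(1)}$.

**Part (b).** The formula for $T^*$ follows from part (a) and Theorem 1, truncating the algorithm at its budget for the upper bound.

For fixed designs, run only the last level of the algorithm, with all nodes active. The correctness proof in B.4 applies, and the cost is at most $n^C\epsilon^{-2-D/\alpha}$.

Conversely, consider a fixed design with $T\le\epsilon^{-2-D/\alpha+\beta}$, where $\beta>0$. Use the notation of B.5. The set of nodes that are not neglected is independent of $f$, and its size is at most
$$CT\epsilon_{k_0}^22^{CJ}\le2^{(D-\alpha\beta+C\eta)n}.$$
Apply (8) with $k=J$, and (9) near the endpoints of the interval. This gives
$$\mathbb E[G_n-U]\le2^{(D-\kappa-\alpha\beta+C\eta)n}+2^{(D-\kappa)(1-\eta)n+o(n)}.$$
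By Lemma 5, success implies $U\le2^{C\eta n}$ outside an event of vanishing probability. Since $\kappa<D$, for small $\eta$ all three exponential rates are strictly below $D-\kappa$. By Markov's inequality and (13), the success probability tends to zero, uniformly over such designs.

**Part (c).** We showed after Lemma 9 that $0<\kappa<D$, which means $0<\theta<D/\alpha$. Part (a) and Remark 1 give $\theta\le m-1$ for every $A$. Applying this to a strictly smaller cone and using Lemma 9 gives $\theta<m-1$.

For equal correlations, take $A=\Gamma^{1/2}$. Writing $\bar z$ for the mean of the coordinates of $z$,
$$K=\Big\{z:\max_j(\bar z-z_j)\le\bar z\sqrt{\tfrac{1+(m-1)\rho}{1-\rho}}\Big\}.$$
This cone grows strictly with $\rho$, so Lemma 9 applies. ∎

## D The proof of Proposition 1

We use the following result of Bañuelos and Smits (1997). Consider a cone generated by a proper connected open subset of $\mathbb S^{m-1}$ that is regular for the Dirichlet problem and has first eigenvalue $p(p+m-2)$, $p>0$. Brownian motion from a fixed interior point stays in the cone until time $\tau$ with probability asymptotic to a positive constant times $\tau^{-p/2}$.

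This applies to $K^c$, whose spherical section is connected and satisfies an exterior cone condition.

Take independent copies $W_i$ for all $i\in\mathbb Z$, and put
$$X(y)=\sum_{i\in\mathbb Z}\epsilon_i\big(W_i(2^iy)-W_i(0)\big).$$
By the computation in Lemma 6, each coordinate has stationary increments with spectral density $|\omega|^{-2}$. Thus $X$ is a multiple of two-sided Brownian motion. The terms with $i<0$ sum to $X-(Z-Z(0))$, whose Lipschitz constant $L$ on $[-1,2]$ has Gaussian tails.

The inequality $\psi(X(y))<a$ says that $X(y)-ae\in K^c$. The two halves of $X$ are independent, so scaling gives, as $r/a^2\to\infty$,
$$\mathbb P\big(\psi(X(y))<a\text{ for all }|y|\le r\big)\asymp(r/a^2)^{-p}.\tag{14}$$
With $r=1$ and $a=\epsilon_n=2^{-n/2}$, this event and $\{L\le n\}$ together imply $E_n$. Hence $\kappa\le p$.

For the converse, fix a rational $r\in(0,1/2]$. Let $F^{(r)}$ be the set of $x\in[0,1]$ with $\psi(X(y)-X(x))\le0$ for all $|y-x|\le2r$. Suppose that a node $x'\in\mathcal X_n$ is within $r_n$ of $F^{(r)}$. Then one of the following holds:

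- $X$ oscillates by at least $n\epsilon_n$ within distance $r_n$ of $x'$;
- $\psi(X(y)-X(x'))<n\epsilon_n$ for all $|y-x'|\le r$.

By Gaussian tails and (14), this has probability at most $2^{-pn+o(n)}$. The first moment bound gives $\dim F^{(r)}\le\max\{1-p,0\}$ almost surely, simultaneously for all rational $r$.

Since $L<\infty$, the set $F$ of Lemma 10 is contained in $F^{(r)}$ for small $r$. Thus $t\le1-p$ for every $0<t<1-\kappa$, which gives $p\le\kappa$. We conclude that $\kappa=p$ and $\theta=2-2p$.

Finally, let $m=2$. The rows of $A$ make the angle $\arccos\rho$, so $K^c$ is a wedge of angle $\pi+\arccos\rho$. Its first Dirichlet eigenvalue is $\pi^2/(\pi+\arccos\rho)^2$, and therefore $p=\pi/(\pi+\arccos\rho)$. ∎
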